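# A SHORT CONVERGENCE PROOF FOR OPTIMIZATION WITH ERROR-AWARE SURROGATE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yue and Meerbergen proved that an optimization method can drive the gradient of an expensive objective to zero while evaluating only surrogate models. Their theorem assumes bounded relative gradient errors, uniform Lipschitz and feasibility bounds, a common lower bound on the surrogate values, and a safeguarded backtracking search. Every iterate must also satisfy an error-aware sufficient decrease condition. We give a short, self-contained proof of this theorem. One radius is fixed before any iteration is examined, and the line search cannot stop far below it. The proof needs no auxiliary lemma, case distinction, subsequence, or argument by contradiction. It remains valid when a common modulus of continuity replaces the Lipschitz bounds. We also give two rules under which further backtracking preserves convergence, and we show that arbitrary finite backtracking does not.

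**Key words.** surrogate models, model order reduction, trust region methods, Armijo backtracking, global convergence

**AMS subject classifications.** 65K05, 90C30

## 1. Introduction

In design optimization, one evaluation of the objective $g$ may require many solutions of a discretized PDE. Reduced models are much cheaper, but they are inexact even at the parameter value where they are built. Yue and Meerbergen [12] developed a convergence theory for this situation. Their main result, [12, Theorem 3.3], says that $\nabla g$ tends to zero along the iterates if each new surrogate value is at most the value of the previous surrogate at an approximate generalized Cauchy point. We state its assumptions in section 2.

Three lines of earlier work are relevant.

1. The original proof first estimates, for each iteration, a range of acceptable steps, the length of the accepted step, and the resulting decrease [12, Theorem 3.2]. It then makes these estimates uniform, sums them, and obtains a contradiction along a subsequence.

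2. The framework has been carried over to reduced basis models [10], to bound constraints [2, 8], and to kernel surrogates with Hölder continuous error bounds [11]. These papers analyze their own variants of the method.

3. For an exact objective, the analysis of backtracking goes back to Armijo [1]. The usual proofs examine the last rejected step, either to bound the accepted step [4], [7, Theorem 11.7] or to reach a contradiction in the limit [3, section 1.2]. In the present setting, this leads to three cases: there was no rejection, the step was infeasible, or its decrease was too small.

The objective of this paper is to prove the theorem without asking why the search stopped where it did. We fix a slope level $\varepsilon$ and choose one radius $r$ that serves all iterations with slope at least $\varepsilon$. At these iterations the search starts at or beyond $r$ and rejects nothing below $r$. Each of them therefore lowers the surrogate value by a fixed amount, which can happen only finitely often.

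The ingredients are classical. That short steps pass the decrease test is Armijo's observation [1]. Convergence from a uniform decrease away from stationarity is the principle behind Polak's algorithm models [9] and behind iteration counts such as those in [4]. Our contribution is an arrangement of these ideas that makes the intermediate estimates of [12] unnecessary. We know of no shorter proof of the theorem. The detailed comparison in section 3.2 is with [12] and the classical arguments; we have not made a line-by-line comparison with the proofs for the variants in item 2.

Section 2 describes the method. Section 3 proves the theorem and then treats further backtracking. Section 4 contains two examples that delimit the assumptions.

We end this section with notation. Parameters $\gamma$ lie in $\mathbb{R}^l$, with complex parameters split into real and imaginary parts, and $\|\cdot\|$ is the Euclidean norm. A superscript $(i)$ refers to the $i$th iteration, and a hat marks a surrogate.

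## 2. Description of the method

At iteration $i=0,1,2,\dots$ we have an iterate $\gamma^{(i)}$, a differentiable surrogate $\widehat g^{(i)}$ of the differentiable objective $g$, and a function $c^{(i)}$. The surrogate is trusted on the set where $c^{(i)}\ge 0$.

### 2.1. Accuracy of the surrogate models

The relaxed first-order condition of [12] supplies error bounds for values and gradients. We need only the following consequence of [12, (3.4)–(3.5)], a relative error condition of the type studied by Carter [5].

**CONDITION 1** (gradient accuracy). *There is a constant $\tau_{\nabla g}\ge 0$ such that, for all $i$,*

$$
\|\nabla g(\gamma^{(i)})-\nabla\widehat g^{(i)}(\gamma^{(i)})\|\le\tau_{\nabla g}\,\|\nabla\widehat g^{(i)}(\gamma^{(i)})\|. \tag{2.1}
$$

We do not need the restriction $\tau_{\nabla g}<1$ imposed in [12].

### 2.2. The approximate generalized Cauchy point

Let $p^{(i)}$ be a unit descent direction for $\widehat g^{(i)}$ at $\gamma^{(i)}$, and let $\Phi^{(i)}$ be its angle with $-\nabla\widehat g^{(i)}(\gamma^{(i)})$. The *slope* of iteration $i$ is

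$$
\sigma^{(i)}=-\nabla\widehat g^{(i)}(\gamma^{(i)})^Tp^{(i)}=\|\nabla\widehat g^{(i)}(\gamma^{(i)})\|\cos\Phi^{(i)}. \tag{2.2}
$$

Fix $\kappa_s,\kappa_{bt}\in(0,1)$ and $\kappa_n>0$. We call a step $\alpha>0$ *admissible* if $\gamma=\gamma^{(i)}+\alpha p^{(i)}$ satisfies

$$
\widehat g^{(i)}(\gamma^{(i)})-\widehat g^{(i)}(\gamma)\ge\kappa_s\sigma^{(i)}\alpha
\qquad\text{and}\qquad c^{(i)}(\gamma)\ge0. \tag{2.3}
$$

**PROCEDURE 1** (backtracking [12]).

1. Start with a step $\alpha\ge\kappa_n\|\nabla\widehat g^{(i)}(\gamma^{(i)})\|$.
2. While $\alpha$ is not admissible, replace it by $\kappa_{bt}\alpha$.
3. Return $\alpha^{(i)}=\alpha$ and $\gamma^{(i)}_{\rm AGC}=\gamma^{(i)}+\alpha^{(i)}p^{(i)}$.

If the surrogate gradient vanishes, then $\gamma^{(i)}$ is stationary for $g$ by (2.1). Should the method continue, we set $\sigma^{(i)}=\alpha^{(i)}=\Phi^{(i)}=0$ and $\gamma^{(i)}_{\rm AGC}=\gamma^{(i)}$.

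The next iterate and surrogate may be found in any way, subject to one requirement.

**CONDITION 2** (error-aware sufficient decrease [12]). *For all $i$,*

$$
\widehat g^{(i+1)}(\gamma^{(i+1)})\le\widehat g^{(i)}(\gamma^{(i)}_{\rm AGC}). \tag{2.4}
$$

### 2.3. Assumptions

**ASSUMPTION 1.** *There are constants $c_l,u_c,u_g>0$, $\Phi\in[0,\pi/2)$, and $g_{\rm low}\in\mathbb{R}$ such that, for all $i$ and $\gamma$,*

- A1. $c^{(i)}(\gamma^{(i)})\ge c_l$ *and* $|c^{(i)}(\gamma)-c^{(i)}(\gamma^{(i)})|\le u_c\|\gamma-\gamma^{(i)}\|$;
- A2. $\|\nabla\widehat g^{(i)}(\gamma)-\nabla\widehat g^{(i)}(\gamma^{(i)})\|\le u_g\|\gamma-\gamma^{(i)}\|$;
- A3. $\Phi^{(i)}\le\Phi$;
- A4. $\widehat g^{(i)}(\gamma^{(i)})\ge g_{\rm low}$.

A1–A3 follow directly from the hypotheses of [12, Theorem 3.3]. That theorem also assumes that the surrogates are bounded below, and its proof uses a bound independent of $i$. A4 asks for such a bound only at the iterates.

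Alternatively, A4 holds with $g_{\rm low}=0$ whenever the surrogate values at the iterates are positive. The relative error test in [12, (3.5)] presupposes this, since it divides by those values. Example 1 shows that separate lower bounds for the individual surrogates would not suffice on their own.

## 3. Convergence

### 3.1. The main theorem

The following statement contains [12, Theorem 3.3].

**THEOREM 3.1.** *Under Assumption 1, Procedure 1 terminates at every iteration. If Conditions 1 and 2 also hold, then*

$$
\lim_{i\to\infty}\|\nabla g(\gamma^{(i)})\|=0.
$$

*Proof.* Given $\varepsilon>0$, choose $r>0$ so small that

$$
r\le\kappa_n\varepsilon,\qquad u_cr\le c_l,\qquad u_gr\le(1-\kappa_s)\varepsilon. \tag{3.1}
$$

Consider any $i$ with $\sigma^{(i)}\ge\varepsilon$. For $\|\gamma-\gamma^{(i)}\|\le r$, A1 and A2 give

$$
c^{(i)}(\gamma)\ge c_l-u_cr\ge0,\qquad
\nabla\widehat g^{(i)}(\gamma)^Tp^{(i)}\le-\sigma^{(i)}+u_gr\le-\kappa_s\sigma^{(i)}.
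$$

By the mean value theorem, every step in $(0,r]$ is admissible. Procedure 1 starts at a step of at least $\kappa_n\sigma^{(i)}\ge r$ and shortens only steps longer than $r$, so it stops with $\alpha^{(i)}\ge\kappa_{bt}r$. (As $\varepsilon$ is arbitrary, this proves termination.) By (2.4) and (2.3),

$$
\widehat g^{(i)}(\gamma^{(i)})-\widehat g^{(i+1)}(\gamma^{(i+1)})\;\ge\;\kappa_s\sigma^{(i)}\alpha^{(i)}\;\ge\;\kappa_s\kappa_{bt}r\varepsilon=:\delta. \tag{3.2}
$$

The first inequality holds for every $i$, so the sequence $\widehat g^{(i)}(\gamma^{(i)})$ never increases. By A4 it can drop by $\delta$ only finitely often. Hence $\sigma^{(i)}\ge\varepsilon$ for only finitely many $i$, that is, $\sigma^{(i)}\to0$. Finally, (2.1), (2.2), and A3 give

$$
\|\nabla g(\gamma^{(i)})\|\le\frac{1+\tau_{\nabla g}}{\cos\Phi}\,\sigma^{(i)}\to0. \qquad\square
$$

### 3.2. Remarks on the proof

Table 3.1 shows which parts of the original argument disappear.

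**TABLE 3.1.** *Comparison of the two proofs.*

| Step in [12] | Replacement |
|---|---|
| Show by contradiction that the directional derivative reaches a prescribed value, then bound the distance to that point | One derivative inequality on a fixed ball |
| Bound the step separately for an accepted first trial and for backtracking | Only steps longer than $r$ are shortened |
| Derive an iteration-dependent Cauchy decrease, then make its constants uniform | $r$ and $\delta$ are chosen before $i$ |
| Sum the decreases and obtain a contradiction along a subsequence | A nonincreasing sequence that is bounded below has finitely many drops of size $\delta$ |

The proof also dispenses with the case analysis of the last rejected step used in the classical arguments. The three reasons for which a step could be short are excluded together by (3.1).

No quantitative information about the iteration count is lost. By (3.2), at most $(\widehat g^{(0)}(\gamma^{(0)})-g_{\rm low})/\delta$ iterations have slope at least $\varepsilon$. With the largest $r$ allowed by (3.1), this is $O(\varepsilon^{-2})$ as $\varepsilon\to0$, the order that one can also extract from [12, (3.15)].

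The Lipschitz constants serve only to choose $r$, so they can be weakened.

**COROLLARY 3.2.** *Theorem 3.1 remains true if the Lipschitz bounds in A1 and A2 are both replaced by $\mu(\|\gamma-\gamma^{(i)}\|)$, where $\mu$ is nondecreasing, independent of $i$, and satisfies $\mu(t)\to0$ as $t\to0$.*

*Proof.* Replace $u_cr$ and $u_gr$ by $\mu(r)$ in the proof of Theorem 3.1. $\square$

### 3.3. Further backtracking

Nothing in this subsection is needed for Theorem 3.1. To make (2.4) easier to satisfy, Yue and Meerbergen allow the Cauchy point to be *refined*: its step is multiplied by $\kappa_{bt}$ once, and then repeatedly until it is admissible. Their Corollary 3.4 permits finitely many refinements per iteration.

If the refined steps still meet the lower bound in step 1 of Procedure 1, with a fixed $\kappa_n$, that corollary is an instance of Theorem 3.1. Without some restriction of this kind it fails, as Example 2 shows. Either of the following rules is enough.

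**THEOREM 3.3.** *Let Assumption 1 and Condition 1 hold. Suppose that each Cauchy point is refined finitely many times and that Condition 2 holds with the final point. Suppose also that one of the following holds.*

1. *There is an $M$ such that no iteration uses more than $M$ refinements.*
2. *There is a $\varrho\in(0,1]$ such that, at every iteration $i$, a point is refined only if it decreases $\widehat g^{(i)}$ by at least $\varrho$ times as much as the output of Procedure 1 does.*

*Then $\|\nabla g(\gamma^{(i)})\|\to0$.*

*Proof.* Let $\alpha^{(i)}$ now denote the final step. The first inequality in (3.2) still holds for all $i$. Take $\varepsilon$, $r$, and $\delta$ as before. It suffices to bound $\kappa_s\sigma^{(i)}\alpha^{(i)}$ below by a positive constant independent of $i$ whenever $\sigma^{(i)}\ge\varepsilon$.

For such $i$, all steps in $(0,r]$ are admissible. Hence refining a step $\alpha$ produces a step of at least $\kappa_{bt}\min\{\alpha,r\}$.

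1. Under the first rule, induction gives $\alpha^{(i)}\ge\kappa_{bt}^{M+1}r$. Thus $\kappa_s\sigma^{(i)}\alpha^{(i)}\ge\kappa_{bt}^M\delta$.

2. Under the second rule, if no refinement occurs, or if the last step to be refined exceeds $r$, then $\alpha^{(i)}\ge\kappa_{bt}r$ and the bound $\delta$ applies. Otherwise, let $\alpha\le r$ be the last step to be refined. By A2 and (3.1), the directional derivative within distance $r$ of $\gamma^{(i)}$ is at least $-\sigma^{(i)}-u_gr\ge-2\sigma^{(i)}$. So the step $\alpha$ decreases $\widehat g^{(i)}$ by at most $2\sigma^{(i)}\alpha$. The output of Procedure 1 decreases it by at least $\delta$, so the rule forces $2\sigma^{(i)}\alpha\ge\varrho\delta$. Therefore

$$
\kappa_s\sigma^{(i)}\alpha^{(i)}\ge\kappa_s\kappa_{bt}\sigma^{(i)}\alpha\ge\tfrac12\kappa_s\kappa_{bt}\varrho\delta. \qquad\square
$$

The second rule covers the test in [12, Procedure 2] when its threshold is a fixed positive number. That test refines a point only if its decrease exceeds the threshold times the decrease of the subproblem solution. The subproblem solution is in turn required to do at least as well as the output of Procedure 1.

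## 4. Examples

In both examples, $l=1$, $c^{(i)}\equiv1$, $\kappa_n=1$, $\kappa_{bt}=\frac12$, and $\kappa_s\le\frac12$. The surrogates match the value and gradient of $g$ at their iterates, and A1–A3 hold with $c_l=u_c=u_g=1$ and $\Phi=0$.

### 4.1. Example 1: The lower bound must be uniform

Let

$$
g(\gamma)=-\gamma,\qquad \gamma^{(i)}=i+1,\qquad \widehat g^{(i)}(\gamma)=-\gamma+\tfrac12(\gamma-\gamma^{(i)})^2.
$$

Each surrogate is bounded below. With $p^{(i)}=1$, the initial step $1$ is admissible, so $\gamma^{(i)}_{\rm AGC}=\gamma^{(i+1)}$. Condition 2 holds because $-(i+2)\le-(i+2)+\frac12$. Nevertheless, $|g'(\gamma^{(i)})|=1$ for all $i$. Of the hypotheses of Theorem 3.1, only A4 fails.

### 4.2. Example 2: Finitely many refinements can be too many

We adapt the familiar example of steps that are too short [6, section 6.3]. Let

$$
g(\gamma)=\widehat g^{(i)}(\gamma)=1+\tfrac12\gamma^2,\qquad \gamma^{(0)}=2,\qquad p^{(i)}=-1.
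$$

For $\gamma^{(i)}>0$, every step in $(0,\gamma^{(i)}]$ is admissible. Start Procedure 1 with the step $\gamma^{(i)}$, refine $i+2$ times, and take the final point as $\gamma^{(i+1)}$. Then A4 holds, and (2.4) holds with equality. However, $\gamma^{(i+1)}=(1-2^{-i-2})\gamma^{(i)}$, so

$$
g'(\gamma^{(i)})=\gamma^{(i)}\ge2\Big(1-\sum_{j\ge0}2^{-j-2}\Big)=1\qquad\text{for all } i.
$$

## 5. Conclusions and further discussions

The convergence theorem of Yue and Meerbergen follows from one choice of radius, the mean value theorem, and the monotonicity of the surrogate values. The same argument allows a common modulus of continuity in place of the Lipschitz bounds. In the Lipschitz setting, it also covers further backtracking under either rule of Theorem 3.3.

Like the original theorem, these results concern a sequence of accepted iterates. They do not assert that a particular strategy for improving the surrogates always produces an iterate satisfying Condition 2.
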